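\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm, algorithm, algpseudocode}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Rem}{Remark}[section]
\newtheorem{Assu}{Assumption}[section]

\newcommand{\cp}{\mathcal{P}}
\newcommand{\alt}{(\mathit{Alt})}
\algnewcommand\INPUT{\item[\textbf{Input:}]}

\begin{document}

\title{A Short Analysis of the Oblivious Ellipsoid Algorithm for (In)Feasible Linear Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Oblivious Ellipsoid Algorithm (OEA) of Lamperski, Freund, and Todd takes a system of $m$ linear inequalities in $n$ variables and returns either a solution or a Farkas certificate of infeasibility. Its known analysis uses a volume argument for feasible systems and a separate potential function for infeasible ones. This paper proves both guarantees by one short argument, which bounds from above and from below the largest weight that the algorithm places on a constraint. The argument also gives better bounds. For infeasible systems the leading factor in the iteration count drops from $2m(m+1)$ to $2mn$, and for feasible systems one of the two condition measures drops out. Changing one constant in the algorithm lowers the leading factor to $2n^2$ in both cases when $n\ge2$.
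\end{abstract}

\section{Introduction, preliminaries, and summary of results}

Let $A=[a_1|\cdots|a_m]\in\mathbb{R}^{n\times m}$ and $u\in\mathbb{R}^m$. By Farkas' lemma, exactly one of the systems
\[
(P):\ \ A^\top x\le u \qquad\text{and}\qquad \alt:\ \ A\lambda=0,\quad \lambda\ge0,\quad u^\top\lambda<0
\]
has a solution. Lamperski, Freund, and Todd \cite{lft} designed an ellipsoid algorithm, OEA, that solves whichever system is solvable without being told which one it is. Our purpose is to give a short proof of their complexity theorem. We work in their setting, with real arithmetic and the following assumption.

\begin{Assu}\label{assu}
Every $a_i$ is a unit vector, and every point of $\mathbb{R}^n$ is a nonnegative combination of the $a_i$. In particular, $m>n=\operatorname{rank}A$.
\end{Assu}

\noindent\textbf{Certified lower bounds.} We say that $\lambda\in\mathbb{R}^m$ \emph{certifies the bound $L$ for constraint $i$} if
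\[
\lambda\ge0,\qquad A\lambda=-a_i,\qquad -u^\top\lambda\ge L\ .
\]
In that case $a_i^\top x=-\lambda^\top A^\top x\ge L$ on the solution set $\cp$ of $(P)$. Moreover, if $L>u_i$, then $\lambda+e_i$ solves $\alt$. A matrix $\Lambda=[\lambda_1|\cdots|\lambda_m]$ \emph{certifies} $\ell\in\mathbb{R}^m$ if each $\lambda_i$ certifies $\ell_i$ for constraint $i$. One such pair $(\ell,\Lambda)$ is part of the input of OEA.

\medskip
\noindent\textbf{Condition measures.} Let $\tau:=|\min_x\max_i(a_i^\top x-u_i)|$. Directly from this definition:
\begin{itemize}
\item if $(P)$ is feasible, then $\cp$ contains a ball of radius $\tau$;
\item if $(P)$ is infeasible, then every point violates some constraint by at least $\tau$.
\end{itemize}
All the bounds below are infinite when $\tau=0$, so we assume $\tau>0$. For the input vector $\ell$ we set
\[
R:=\frac{\|u-\ell\|}{2\tau}\ .
\]
The second measure in \cite{lft}, $\rho(A)$, is the least value of $\max_i\|\Delta e_i\|$ over matrices $\Delta$ for which $(A+\Delta)^\top v\le0$ has a solution $v\ne0$. The choice $\Delta=-A$ shows that $\rho(A)\le1$.

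\subsection{Summary of Main Results}

The main result of \cite{lft} (Theorems 7.1 and 7.2 there) is that OEA, started with unit weights, solves $\alt$ or $(P)$, respectively, within
\begin{equation}\label{e:old}
\left\lfloor 2m(m+1)\ln\Big(\frac{m+1}{m}R\Big)\right\rfloor
\qquad\text{or}\qquad
\left\lfloor 2n(m+1)\ln\frac{R}{\rho(A)}\right\rfloor
\end{equation}
iterations, each costing $O(m^2)$ operations. As in the proofs of \cite{lft}, what is counted is completed iterations, that is, updates of the ellipsoid. A negative bound is read as zero.

We write the algorithm with a parameter $p\ge n$, $p>1$, so that $p=m$ gives OEA. Theorem \ref{t:main} establishes the bounds in the second row of Table \ref{tab}, and these imply \eqref{e:old}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||c|c|}
\hline
 & $(P)$ is Infeasible & $(P)$ is Feasible\\
\hline\hline
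\cite{lft}, for $p=m$ & $2m(m+1)\ln\big(\frac{m+1}{m}R\big)$ & $2n(m+1)\ln\big(R/\rho(A)\big)$\\
\hline
Theorem \ref{t:main} & $2np\ln\big(\frac{p+1}{p}R\big)$ & $2np\ln R$\\
\hline
\end{tabular}
\caption{Upper bounds on the number of iterations.}\label{tab}
\end{table}

\noindent\textbf{Differences between this proof and the original one.} The shape matrix of the current ellipsoid is $\sum_i d_ia_ia_i^\top$ for some weights $d_i>0$. Every iteration multiplies its determinant by the same factor, so the largest weight must grow quickly. But a large weight makes the ellipsoid thin across the corresponding constraint, and the algorithm never updates a constraint across which the half-width is below $\tau$. This comparison replaces the potential function, the volume lemma, and the estimate involving $\rho(A)$ in \cite[Lemmas 7.1 and 7.2, Proposition E.1]{lft}.

The supporting algebra also shrinks. One completion of a square in one variable replaces the update formulas and their consequences \cite[Propositions D.1 and D.2, Lemmas 6.1 and 6.2, Theorem 6.1]{lft}. One tangent-line inequality produces all the certificates, including those for empty and one-point ellipsoids, in place of \cite[Propositions 5.1 and 5.3]{lft}. No result of \cite{lft} is assumed.

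\subsection{Literature Review}

The ellipsoid method goes back to Yudin and Nemirovski \cite{yn} and Shor \cite{shor}, and its use for linear programming to Khachiyan \cite{kha}. Todd \cite{todd82} viewed an update as a combination of two quadratic inequalities. This view appears as motivation in \cite[Remark 6.2]{lft}, and here it serves as the definition. The representation \eqref{e:q}, inequality \eqref{e:dh}, and the dual vector of Lemma \ref{l:cert} for a full-dimensional ellipsoid are due to Burrell and Todd \cite{bt}. The update rule is from \cite{lft}, as is the observation that large weights force termination when the most violated constraint is chosen.

The closest later work is by Todd \cite{redux}. He gives a more transparent variant of OEA, a simpler treatment of empty and one-point ellipsoids, and a modified potential function. For convergence he relies on the analysis in \cite{lft}, and the variant keeps the constant $m$.

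Certificates for the ellipsoid method in the oracle model are constructed by Nemirovski, Onn, and Rothblum \cite{nor}, Rodomanov and Nesterov \cite{rn}, and Dadush, V\'egh, and Zambelli \cite{dvz}. The last paper obtains an $\varepsilon$-approximate Farkas certificate inside a ball of radius $r$ with $O(n^2\log(nr/\varepsilon))$ oracle calls. The principle that determinant growth makes some constraint normal a thin direction is used there and in the analysis of rescaling algorithms \cite{dvz20}. Our count is an instance of that principle. By comparing the shape matrix with $AA^\top$ through the largest weight, it applies directly to OEA and needs no enclosing ball.

\subsection{Organization and Notation}

Sections \ref{s:ell}--\ref{s:alg} contain the proof, and Section \ref{s:mod} treats the two modified versions of OEA. Appendix \ref{s:app} matches our statement of the algorithm with the listing in \cite{lft}.

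The norm is Euclidean, $e_i$ is the $i$th coordinate vector, $e$ is the vector of ones, and $D:=\operatorname{diag}(d)$. We split a vector into its positive and negative parts as $g=g^+-g^-$. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite.

\section{Containing ellipsoids and their widths}\label{s:ell}

Given $d>0$ and $\ell$, let $q_i(s):=d_i(s-\ell_i)(s-u_i)$ and
\begin{equation}\label{e:q}
q(x):=\sum_{i=1}^m q_i(a_i^\top x)=(x-y)^\top B(x-y)-f\ ,
\end{equation}
where $B:=ADA^\top$ is positive definite, $y:=\frac12B^{-1}AD(u+\ell)$, and $f:=-\min q$. If $\ell$ is certified, then every term of the sum is nonpositive on $\cp$. Hence $\cp$ lies in the (possibly degenerate) ellipsoid $E:=\{x:q(x)\le0\}$.

Put $h_i:=a_i^\top B^{-1}a_i$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{e:slice}
\min\{q(x): a_i^\top(x-y)=s\}=s^2/h_i-f\ ,
\end{equation}
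with the minimum attained at $y+(s/h_i)B^{-1}a_i$. So if $f\ge0$, the half-width of $E$ in direction $a_i$ is $\sqrt{fh_i}$. Also, evaluating the quadratic forms $d_ia_ia_i^\top\preceq B$ at $B^{-1}a_i$ gives $d_ih_i^2\le h_i$, that is,
\begin{equation}\label{e:dh}
d_i\le 1/h_i\ .
\end{equation}

\section{Constructing certificates for lower bounds}\label{s:cert}

The next lemma certifies the lower bounds that can be read off from $E$. It makes no assumption on the sign of $f$.

\begin{Lem}[Certificates]\label{l:cert}
Suppose that $\Lambda$ certifies $\ell$, and let $j$ and $\gamma>0$ satisfy $\gamma^2\ge fh_j$. Define
\[
\theta:=\gamma/h_j,\qquad z:=y-\theta B^{-1}a_j,\qquad g:=\theta^{-1}D\big(A^\top z-\tfrac12(u+\ell)\big)\ .
\]
Then $\lambda:=g^++\Lambda g^-$ certifies the bound $a_j^\top y-\gamma$ for constraint $j$.
\end{Lem}

\begin{proof}
Clearly $\lambda\ge0$, and $A\Lambda=-A$ gives $A\lambda=Ag=\theta^{-1}B(z-y)=-a_j$. Let $c_i:=u_i$ if $g_i\ge0$ and $c_i:=\ell_i$ otherwise. The convex function $q_i$ has slope $2\theta g_i$ at $a_i^\top z$, so
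\[
0=q_i(c_i)\ \ge\ q_i(a_i^\top z)+2\theta g_i(c_i-a_i^\top z)\ .
\]
Summing over $i$ and using $q(z)=\gamma^2/h_j-f\ge0$, we get $g^\top c\le g^\top A^\top z$. Therefore
\[
u^\top\lambda\ \le\ u^\top g^+-\ell^\top g^-\ =\ g^\top c\ \le\ -a_j^\top z\ =\ -(a_j^\top y-\gamma)\ .\qedhere
\]
\end{proof}

\section{Updating the ellipsoid}\label{s:upd}

Fix $p\ge n$ with $p>1$, and abbreviate
\[
\beta:=\frac{p+1}{p-1}\ ,\qquad \omega:=\frac{p^2}{p^2-1}\ .
\]
Suppose that $f>0$, and that the violation $\delta:=a_j^\top y-u_j$ and the half-width $\gamma:=\sqrt{fh_j}$ satisfy $0<\delta\le\gamma$. Set
\[
\kappa:=\sqrt{\gamma^2-\delta^2}\ ,\qquad w:=\frac{2}{(p-1)h_j}\ ,\qquad b:=u_j-\kappa-(p-1)\delta\ .
\]
The update adds $w(a_j^\top x-b)(a_j^\top x-u_j)$ to $q(x)$. The result $\tilde q$ again has the form \eqref{e:q}, with only $d_j$ and $\ell_j$ changed:
\begin{equation}\label{e:upd}
\tilde d_j=d_j+w\ ,\qquad \tilde\ell_j=\frac{d_j\ell_j+wb}{d_j+w}\ .
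\end{equation}

\begin{Lem}[One update]\label{l:upd}
The updated quantities satisfy:
\begin{enumerate}
\item[(a)] $\tilde\ell_j\le\max\{\ell_j,\ a_j^\top y-\gamma\}$;
\item[(b)] $\det\tilde B=\beta\det B$ and $\tilde d_j\le\beta/h_j$;
\item[(c)] $\tilde f=\omega\kappa^2/h_j\le\omega f$.
\end{enumerate}
\end{Lem}

\begin{proof}
(a) Since $\kappa\ge\gamma-\delta$, we have $b\le u_j-\kappa\le a_j^\top y-\gamma$. Now $\tilde\ell_j$ is a weighted average of $\ell_j$ and $b$.

(b) We have $1+wh_j=\beta$. The claims follow from $\det(B+wa_ja_j^\top)=(1+wh_j)\det B$ and from \eqref{e:dh}.

(c) The added term is constant on each hyperplane $a_j^\top x=u_j+t$. By \eqref{e:slice}, the minimum of $h_j\tilde q$ on that hyperplane is
\[
(t-\delta)^2-\gamma^2+2\delta t+\frac{2}{p-1}\,t(t+\kappa)\ =\ \beta\Big(t+\frac{\kappa}{p+1}\Big)^2-\omega\kappa^2\ .
\]
Minimize over $t$, and use $\kappa^2\le\gamma^2=fh_j$.
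\end{proof}

\section{The algorithm and its computational guarantees}\label{s:alg}

\begin{algorithm}[H]
\caption{Oblivious Ellipsoid Algorithm with parameter $p$}\label{alg}
\begin{algorithmic}[1]
\INPUT $A$, $u$, a vector $\ell$ certified by $\Lambda$, and the weights $d:=e$.
\State Choose $j$ to maximize $\delta:=a_j^\top y-u_j$. If $\delta\le0$, Return $y$.\label{st:1}
\State Set $\gamma:=\sqrt{fh_j}$ if $f>0$, and $\gamma:=\delta/2$ otherwise. Set $L:=a_j^\top y-\gamma$.\label{st:2}
\State If $\ell_j<L$, replace $\lambda_j$ by the vector $\lambda$ of Lemma \ref{l:cert}.\label{st:3}
\State If $\gamma<\delta$, Return $\lambda_j+e_j$.\label{st:4}
\State Update $(d,\ell)$ by \eqref{e:upd} and Goto Step \ref{st:1}.\label{st:5}
\end{algorithmic}
\end{algorithm}

\begin{Rem}\label{r:cost}
The inverse $B^{-1}$ is computed once in $O(mn^2)$ operations and then maintained by rank-one updates. Each pass costs $O(mn)$ operations, plus $O(m^2)$ for the product $\Lambda g^-$.
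\end{Rem}

\begin{Th}\label{t:main}
Let $p\ge n$ and $p>1$. If $(P)$ is infeasible, Algorithm \ref{alg} returns a solution of $\alt$ after at most $\lfloor 2np\ln(\frac{p+1}{p}R)\rfloor$ iterations. If $(P)$ is feasible, it returns a solution of $(P)$ after at most $\lfloor 2np\ln R\rfloor$ iterations.
\end{Th}

\begin{proof}
\emph{The output is correct.} Suppose that $\Lambda$ certifies $\ell$ at the start of a pass. By Lemma \ref{l:cert}, after Step \ref{st:3} the column $\lambda_j$ certifies $\max\{\ell_j,L\}$. If $\gamma<\delta$, then $L>u_j$, so Step \ref{st:4} returns a solution of $\alt$. Otherwise $f>0$ and $0<\delta\le\gamma$, so the update is defined, and $\Lambda$ certifies the new $\ell$ by Lemma \ref{l:upd}(a). A point returned in Step \ref{st:1} plainly solves $(P)$.

Now suppose that $K\ge1$ updates have been made, and let $M$ be the largest weight at that time.

\emph{$M$ is large.} The shape matrix started at $AA^\top$ and now satisfies $B\preceq M\,AA^\top$. Taking determinants and using Lemma \ref{l:upd}(b), we obtain
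\begin{equation}\label{e:low}
\beta^K\le M^n\ .
\end{equation}

\emph{$M$ is small.} Initially $q_i\ge-(u_i-\ell_i)^2/4$ for each $i$, so $f\le\tau^2R^2$. By Lemma \ref{l:upd}(c), $f\le\omega^k\tau^2R^2$ after $k$ updates.

If $(P)$ is feasible, the current $E$ contains a ball of radius $\tau$, so $fh_i\ge\tau^2$ for every $i$. Then \eqref{e:dh} gives $M\le f/\tau^2\le\omega^KR^2$.

If $(P)$ is infeasible, consider the update that produced the weight $M$. There is one, because $M>1$. Just before that update we had $fh_j=\gamma^2\ge\delta^2\ge\tau^2$, as $j$ was a most violated constraint. Hence, by Lemma \ref{l:upd}(b),
\[
M\ \le\ \beta/h_j\ \le\ \beta f/\tau^2\ \le\ \beta\omega^{K-1}R^2\ =\ \omega^K\big(\tfrac{p+1}{p}R\big)^2\ .
\]

\emph{Comparison.} We have shown that $M\le\omega^KC^2$, where $C:=R$ in the feasible case and $C:=\frac{p+1}{p}R$ in the infeasible case. With \eqref{e:low} this gives
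\[
K(\ln\beta-n\ln\omega)\le2n\ln C\ .
\]
The function $\varphi(s):=(1+s)\ln(1+s)+(1-s)\ln(1-s)$ has $\varphi(0)=\varphi'(0)=0$ and $\varphi''\ge2$, so $\varphi(s)\ge s^2$ on $[0,1)$. Thus
\[
\ln\beta-n\ln\omega\ \ge\ \ln\beta-p\ln\omega\ =\ p\,\varphi(1/p)\ \ge\ 1/p\ ,
\]
and $K\le2np\ln C$.
\end{proof}

\begin{Cor}[Theorems 7.1 and 7.2 of \cite{lft}]\label{c:lft}
OEA, started with $d=e$, satisfies the bounds \eqref{e:old}.
\end{Cor}

\begin{proof}
Take $p=m$ (see Appendix \ref{s:app}), and use $n<m$ and $\rho(A)\le1$.
\end{proof}

\begin{Rem}
The potential function of \cite{lft} is a product of $m$ truncated factors $\sqrt{f/d_i}$. It is charged for the growth of $f$ once per constraint, whereas the determinant in \eqref{e:low} is charged once per dimension. This explains both the smaller bound and the freedom to take $p=n$.
\end{Rem}

\section{Modified versions of the algorithm}\label{s:mod}

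The two cheaper versions of OEA in \cite[Section 8]{lft} inherit the bounds of Theorem \ref{t:main}. Neither the ellipsoids nor the stopping tests depend on $\Lambda$. Omitting Step \ref{st:3} therefore gives an algorithm (OEA-No-Alt) that solves $(P)$ or detects its infeasibility at $O(mn)$ operations per iteration.

The second version (OEA-MM) stores the pairs $(j,g)$ from Step \ref{st:3} and assembles the certificate at the end. If $\tilde\Lambda$ is $\Lambda$ with column $j$ replaced by $g^++\Lambda g^-$, then for all $\xi,\eta\in\mathbb{R}^m$,
\[
\xi+\tilde\Lambda\eta=(\xi+\eta_jg^+)+\Lambda\big(\eta+\eta_j(g^--e_j)\big)\ .
\]
Start with $\xi=\eta=e_j$ for the final index $j$, and apply this identity to the stored pairs in reverse order. This expresses the output in terms of the input matrix $\Lambda$, at $O(m)$ operations per pair. For $p=\max\{n,2\}$ the whole computation takes $O(m^2+mn^3\ln(2+R))$ operations, whether or not $(P)$ is feasible.

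\appendix

\section{Correspondence with the Original Listing of OEA}\label{s:app}

Theorem \ref{t:main} does not depend on this appendix. Here we check that, for $p=m$, its conclusions hold for Algorithm 4 of \cite{lft} exactly as listed there.

\medskip
\noindent\textbf{Scaling.} That listing rescales $d$ to make $f=1$. Multiplying $d$ by a positive number multiplies $B$, $f$, $1/h_j$, and $w$ by that number, and leaves $y$, $\gamma$, $g$, and $\tilde\ell$ unchanged. So we may take $f=1$ and $h_j=\gamma^2$. Then
\[
g=\gamma D\big(A^\top y-\tfrac12(u+\ell)\big)-DA^\top B^{-1}a_j\ ,
\]
which is the vector $\hat\lambda_j$ of \cite{lft}.

\medskip
\noindent\textbf{The update.} Procedure 3 of \cite{lft} first lowers $\ell_j$ to $\hat\ell_j:=\ell_j-2\delta/(d_jh_j)$. This adds $2\delta(a_j^\top x-u_j)/h_j$ to $q$. By \eqref{e:slice}, the new minimum on $a_j^\top x=u_j+t$ is $(t^2-\kappa^2)/h_j$. So $f$ becomes $\kappa^2/h_j$, and the half-width in direction $a_j$ becomes $\kappa$. If $\kappa>0$, the remaining steps produce a positive multiple of $d+we_j$ and the lower bound
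\[
\hat\ell_j+\frac{2(u_j-\hat\ell_j-\kappa)}{(m-1)d_jh_j+2}
=\frac{d_j\hat\ell_j+w(u_j-\kappa)}{d_j+w}
=\frac{d_j\ell_j+wb}{d_j+w}\ .
\]
This is \eqref{e:upd}. Procedure 3 also stops if the intermediate center is feasible or if $\kappa=0$, which can only shorten the run.

\medskip
\noindent\textbf{The exit for $f\le0$.} If $f\le0$ and $y\notin\cp$, then $\cp=\emptyset$. Algorithm \ref{alg} handles this case with $\gamma=\delta/2$, while \cite{lft} calls its Procedure 2. That procedure is also correct, as follows.

It returns $\lambda_i+e_i$ if some $\ell_i>u_i$, so assume $\ell\le u$. Lowering any $\ell_i$ by $\varepsilon$ keeps $\ell$ certified and adds $\varepsilon d_i(a_i^\top x-u_i)$ to $q$. Thus $f$ varies continuously with $\varepsilon$ and tends to $+\infty$, and the procedure can arrange $f=0$. Then $q(y)=0$, so $y$ satisfies some constraint $j$; otherwise every term of \eqref{e:q} would be positive at $y$. Also $y$ violates some constraint $k$, since $\cp=\emptyset$.

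The procedure next lowers $\ell_j$ by a small $\varepsilon>0$. At the old center we then have $q\le0$ and $\nabla q\ne0$, so now $f>0$. By continuity, $\sqrt{fh_k}<a_k^\top y-u_k$ when $\varepsilon$ is small. The procedure returns $\lambda+e_k$, with $\lambda$ from Lemma \ref{l:cert} for constraint $k$ and $\gamma=\sqrt{fh_k}$, and this solves $\alt$.

\begin{thebibliography}{99}

\bibitem{bt} B.~P. Burrell and M.~J. Todd, \emph{The ellipsoid method generates dual variables}, Math. Oper. Res. \textbf{10} (1985), 688--700.

\bibitem{dvz20} D.~Dadush, L.~A. V\'egh, and G.~Zambelli, \emph{Rescaling algorithms for conic feasibility}, Math. Oper. Res. \textbf{45} (2020), 732--754.

\bibitem{dvz} D.~Dadush, L.~A. V\'egh, and G.~Zambelli, \emph{On finding exact solutions of linear programs in the oracle model}, arXiv:2606.11820 (2026); preliminary version in SODA 2022.

\bibitem{kha} L.~G. Khachiyan, \emph{A polynomial algorithm in linear programming}, Soviet Math. Doklady \textbf{20} (1979), 191--194.

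\bibitem{lft} J.~Lamperski, R.~M. Freund, and M.~J. Todd, \emph{An oblivious ellipsoid algorithm for solving a system of (in)feasible linear inequalities}, Math. Oper. Res., doi:10.1287/moor.2023.1353. Numbering follows arXiv:1910.03114.

\bibitem{nor} A.~Nemirovski, S.~Onn, and U.~G. Rothblum, \emph{Accuracy certificates for computational problems with convex structure}, Math. Oper. Res. \textbf{35} (2010), 52--78.

\bibitem{rn} A.~Rodomanov and Yu. Nesterov, \emph{Subgradient ellipsoid method for nonsmooth convex problems}, arXiv:2106.13340 (2021).

\bibitem{shor} N.~Z. Shor, \emph{Cut-off method with space extension in convex programming problems}, Cybernetics \textbf{13} (1977), 94--96.

\bibitem{todd82} M.~J. Todd, \emph{On minimum volume ellipsoids containing part of a given ellipsoid}, Math. Oper. Res. \textbf{7} (1982), 253--261.

\bibitem{redux} M.~J. Todd, \emph{The ellipsoid method redux}, arXiv:2301.07632 (2023).

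\bibitem{yn} D.~B. Yudin and A.~S. Nemirovski, \emph{Informational complexity and efficient methods for the solution of convex extremal problems}, Ekonomika i Matematicheskie Metody \textbf{12} (1976), 357--369.

\end{thebibliography}

\end{document}
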